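# GQ(λ): A short convergence proof for gradient temporal-difference learning with eligibility traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Maei and Sutton introduced the GQ(λ) algorithm and stated, with the proof omitted, that it converges with probability one to the TD(λ) fixed-point. Later proofs for algorithms of this kind modify the algorithm, assume that its iterates are bounded, or establish boundedness through a long analysis of differential equations on two time scales. In this paper, we give a short direct proof. The main observation is that functions affine in the eligibility trace form a finite-dimensional space that is preserved by the transition operator. Averaging over the unbounded trace therefore reduces to linear algebra. A single quadratic function of the two weight vectors is then an almost supermartingale, which gives boundedness and convergence together.

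## Introduction

Gradient temporal-difference (TD) methods are designed to remain stable when predictions about one policy are learned, with function approximation, from data generated by another. GQ(λ) (Maei and Sutton, 2010) adds eligibility traces and options to these methods. Its analysis faces three difficulties. Two weight vectors are updated at different rates, the data are Markovian and include a trace that may be unbounded, and nothing confines the weights to a bounded set.

For their convergence theorem, Maei and Sutton refer to a lemma of Bertsekas and Tsitsiklis (1996) and to the analysis of TDC by Sutton et al. (2009). As Yu (2017) points out, that analysis needs independent data and does not extend to positive λ. Yu proves convergence with traces for two-time-scale algorithms whose iterates are constrained to bounded sets. Karmakar and Bhatnagar (2018) treat TDC with Markovian data, assuming bounded iterates.

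Recently, Mahadevan et al. (2026) proved convergence without either restriction for TDC(λ), the state-value counterpart of GQ(λ). Theirs is the closest result that we know of. They rescale the iterates on each time scale, extract limiting differential equations by the Arzelà–Ascoli theorem, bound the fast iterate by the running maximum of the slow one, and obtain boundedness by contradiction. Convergence takes a further analysis on each time scale. Their theory, which also covers nonlinear updates, requires an averaging property of the noise as an input. For traces, ergodic theorems of this kind are due to Yu (2012, 2017).

In this paper, we prove the theorem of Maei and Sutton with no differential equation, no separate boundedness argument, and no ergodic theorem for the trace. We use only basic facts about finite Markov chains and the convergence of supermartingales.

Several ingredients are known. Measuring the fast variable from its moving equilibrium is standard (Saberi and Khalil, 1984; Konda and Tsitsiklis, 2004). Vidyasagar (2026) combines this with the Robbins–Siegmund theorem, under a summability condition on the bias of the noise that Markovian sampling does not generally meet. Correcting a Lyapunov function by the expected future noise is Kushner's perturbed Lyapunov method (Kushner and Yin, 2003), a relative of the Poisson equation method (Benveniste, Métivier, and Priouret, 1990). Such corrections are used by Chandak, Haque, and Bambos (2025) for mean-square bounds on two time scales, and by Liu, Xie, and Zhang (2026) for almost sure rates. Comparing two traces through a supermartingale follows Yu (2012). Our contribution is the finite-dimensional treatment of the trace, which lets these ideas be combined in a single inequality.

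We first fix the setting and recall the algorithm. Two sections then treat the noise and the mean update. The convergence theorem follows, together with a discussion of its assumptions.

## Notation and background

We consider a Markov decision process with finitely many state–action pairs $x=(s,a)$. Given the history up to $x_t=(s_t,a_t)$, the law of $(r_{t+1},s_{t+1})$ depends only on $x_t$. The next action is drawn from a fixed behavior policy $b$, with $b(s,a)>0$. Thus $x_t$ is a finite Markov chain, whose transition probabilities we denote $p(x,x')$. Pairs that it cannot reach are discarded. We call the chain aperiodic if its recurrent classes are aperiodic.

We are given a target policy $\pi$, a termination function $\beta:\mathcal S\to[0,1]$, an outcome function $z:\mathcal S\to\Re$, a trace function $\lambda:\mathcal S\to[0,1]$, and features $\phi(x)\in\Re^n$. A subscript $t$ denotes evaluation at $s_t$ or $x_t$. Let

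$$\rho_t=\frac{\pi(s_t,a_t)}{b(s_t,a_t)},\qquad \bar\phi_t=\sum_a\pi(s_t,a)\phi(s_t,a),$$

$$c_t=c(x_t)=(1-\beta_t)\lambda_t\rho_t,\qquad \kappa_t=(1-\beta_t)(1-\lambda_t).$$

We write $\mathbb E_t$ for expectation given the history up to time $t$, including the initial weights. Steady-state expectations under the behavior policy are long-run means:

$$\mathbb E_b[X_t]=\lim_{m\to\infty}\frac1m\sum_{t<m}\mathbb E[X_t].$$

So that the steady state is unambiguous, we adopt two conventions. First, $x_t$ has a unique invariant distribution, and hence one recurrent class. This is how we read the assumption of Maei and Sutton on $\phi_t=\phi(x_t)$. Second, $c$ is not identically 1 on that class. This holds whenever the option terminates, because $c\equiv1$ forces $\beta=0$ and $\pi=b$ there. Both conventions are removed after Theorem 3.

The Euclidean norm and its operator norm are written $|\cdot|$, and $K$ is a finite deterministic constant that may change from line to line. We use the following form of the supermartingale convergence theorem (Robbins and Siegmund, 1971):

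*Let $X_t,Y_t,Z_t$ be finite, nonnegative and adapted, with $\mathbb E_t[X_{t+1}]\le(1+Y_t)X_t-Z_t$ and $\sum_tY_t<\infty$ almost surely. Then, almost surely, $X_t$ has a finite limit and $\sum_tZ_t<\infty$.*

## The GQ(λ) algorithm

Let $\alpha_t$ and $\eta_t$ be deterministic step sizes, called $\alpha_{\theta,t}$ and $\alpha_{w,t}$ by Maei and Sutton. The algorithm is

$$\theta_{t+1}=\theta_t+\alpha_td^\theta_t,\qquad d^\theta_t=\delta_te_t-\kappa_{t+1}(w_t^\top e_t)\bar\phi_{t+1},\tag{1}$$

$$w_{t+1}=w_t+\eta_td^w_t,\qquad d^w_t=\delta_te_t-(w_t^\top\phi_t)\phi_t,\tag{2}$$

$$e_t=\phi_t+c_te_{t-1},\tag{3}$$

where

$$\delta_t=r_{t+1}+\beta_{t+1}z_{t+1}+(1-\beta_{t+1})\theta_t^\top\bar\phi_{t+1}-\theta_t^\top\phi_t .$$

We allow any fixed initial trace $e_{-1}$ and any, possibly random, initial weights. Define

$$A=\mathbb E_b\big[e_t(\phi_t-(1-\beta_{t+1})\bar\phi_{t+1})^\top\big],\qquad C=\mathbb E_b[\phi_t\phi_t^\top],$$

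$$h=\mathbb E_b\big[(r_{t+1}+\beta_{t+1}z_{t+1})e_t\big].$$

When $A$ is non-singular, the TD(λ) fixed-point is $\theta^*=A^{-1}h$. In the next section we show that these means exist and control the fluctuations around them.

## Steady-state expectations

The process $y_t=(x_t,e_t)$ is a Markov chain on the countable set $\mathcal Y$ of values that it takes with positive probability at some time. Let $\mathcal V$ be the space of functions on $\mathcal Y$ of the form

$$f(x,e)=f_0(x)+f_1(x)^\top e,\qquad\text{with norm}\quad \|f\|=\sup_{(x,e)\in\mathcal Y}\frac{|f(x,e)|}{1+|e|}.$$

This space is finite-dimensional, and it is mapped into itself by the transition operator

$$(Pf)(x,e)=\sum_{x':\,p(x,x')>0}p(x,x')\,f\big(x',\phi(x')+c(x')e\big).$$

The directions $d_t^\theta$ and $d_t^w$ are affine in the weights, and each of their coefficients has conditional mean $f(y_t)$ for some $f\in\mathcal V$. These are therefore the only functions that we need to average.

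**Theorem 1.** *Averaging over the trace. Suppose that $\sup_t\mathbb E|e_t|^2<\infty$, and let $f\in\mathcal V$. Then $\bar f=\mathbb E_b[f(y_t)]$ exists. Further, let $\sigma_t>0$ be square-summable, and suppose that $\sigma_t$ is non-increasing or that $x_t$ is aperiodic. Then there are $g_t\in\mathcal V$ such that*

$$\sigma_tf+Pg_{t+1}=\sigma_t\bar f+g_t,\qquad \sum_t\|g_t\|^2<\infty.\tag{4}$$

*Proof.* First, we bound the powers of $P$. Starting the chain at $y\in\mathcal Y$ amounts to conditioning on an event of positive probability, so the trace still has bounded second moments. Hence, for $g\in\mathcal V$, the sequence $(P^kg)(y)$ is bounded for each $y$. In a finite-dimensional space of functions, pointwise boundedness implies boundedness in norm. Thus

$$\sup_k\|P^kg\|<\infty\quad\text{for all }g\in\mathcal V.\tag{5}$$

Next, let $g$ be a possibly complex eigenfunction of $P$ on $\mathcal V$, with eigenvalue of modulus one. We claim that $g$ depends only on $x$. Take $(x,e),(x,e')\in\mathcal Y$ with $e\ne e'$, and drive both traces by the same trajectory from $x$. After $k$ steps they differ by $L_k(e-e')$, where $L_k=c_1\cdots c_k$. So $L_k$ has bounded second moments.

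Since $\mathbb E_k[c_{k+1}]\le\mathbb E_k[\rho_{k+1}]=1$, the product $L_k$ is a nonnegative supermartingale and has a finite limit. A positive limit would force $c_k\to1$, whereas some pair with $c\neq1$ is visited infinitely often. Thus $L_k\to0$ almost surely, and $\mathbb E[L_k]\to0$ by uniform integrability. The claim follows from

$$|g(x,e)-g(x,e')|=|P^kg(x,e)-P^kg(x,e')|\le K|e-e'|\,\mathbb E[L_k]\to0 .$$

Such a $g$ is therefore an eigenvector of the finite matrix $p$. Consequently, $P$ fixes only the constants, and in the aperiodic case it has no eigenvalue of modulus one other than 1.

The range of $I-P$ contains no nonzero constant, because $(I-P)g=1$ would give $g-P^kg=k$, contrary to (5). By counting dimensions, $\mathcal V$ is the direct sum of the constants and this range. So we can write

$$f=\bar f+(I-P)g$$

with $\bar f$ constant and $g\in\mathcal V$. The sum $\sum_{t<m}\mathbb E[f(y_t)-\bar f]=\mathbb E[g(y_0)-g(y_m)]$ is bounded, so $\bar f$ is the long-run mean.

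Finally, define

$$g_t=\sum_{k\ge0}\sigma_{t+k}P^k(f-\bar f).$$

This satisfies the identity in (4) provided that the series converges. If $\sigma_t$ is non-increasing, summation by parts and (5) give convergence, with

$$g_t=\sigma_tg-\sum_{k\ge1}(\sigma_{t+k-1}-\sigma_{t+k})P^kg,\qquad \|g_t\|\le K\sigma_t .$$

If $x_t$ is aperiodic, then $P$ has spectral radius below one on the range of $I-P$. Hence $\|P^k(f-\bar f)\|\le Kq^k$ for some $q<1$, and $\|g_t\|\le K\sum_kq^k\sigma_{t+k}$. This is square-summable by the triangle inequality in $\ell^2$. □

## Derivation of the mean update

We measure $\theta$ from the fixed-point, and $w$ from the value $C^{-1}(h-A\theta)$ that it is meant to track. Appending a constant coordinate makes the update linear. Let

$$u_t=\theta_t-\theta^*,\qquad v_t=w_t+C^{-1}Au_t,\qquad \xi_t=(u_t,v_t,1)\in\Re^{2n+1}.$$

Then (1) and (2) become

$$\xi_{t+1}=(I+H_t)\xi_t,\qquad H_t=\alpha_tG^\theta_t+\eta_tG^w_t,\tag{6}$$

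where $G_t^\theta$ and $G_t^w$ are the matrices of the maps

$$\xi_t\mapsto(d_t^\theta,\;C^{-1}Ad_t^\theta,\;0)\qquad\text{and}\qquad\xi_t\mapsto(0,\;d_t^w,\;0).$$

Their entries are affine in $e_t$, with coefficients that depend only on $(x_t,r_{t+1},s_{t+1})$ and are bounded by $K(1+|r_{t+1}|)$. The mean update is given by

$$\bar H_t=\alpha_t\,\mathbb E_b[G^\theta]+\eta_t\,\mathbb E_b[G^w].$$

The next theorem shows that, in these coordinates, the Euclidean norm serves for both time scales.

**Theorem 2.** *Descent of the mean update. Suppose that $e_t$ and $r_t$ have bounded second moments, that $A$ and $C$ are non-singular, and that $\alpha_t,\eta_t>0$ with $\alpha_t/\eta_t\to0$. Then there are $\mu>0$ and $t_0$ such that, for all $t\ge t_0$ and all $\xi=(u,v,1)$,*

$$\xi^\top\bar H_t\xi\le-\mu\alpha_t\big(|u|^2+|v|^2\big).\tag{7}$$

*Proof.* Let $B=\mathbb E_b[\kappa_{t+1}\bar\phi_{t+1}e_t^\top]$. Averaging $\rho_{t+1}\phi_{t+1}$ over the action $a_{t+1}$ gives $\bar\phi_{t+1}$. Long-run means are unchanged by a shift of time, so (3) yields

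$$\mathbb E_b[\phi_te_t^\top]=\mathbb E_b[\phi_{t+1}e_{t+1}^\top]=C+\mathbb E_b\big[(1-\beta_{t+1})\lambda_{t+1}\bar\phi_{t+1}e_t^\top\big].$$

Subtracting $\mathbb E_b[(1-\beta_{t+1})\bar\phi_{t+1}e_t^\top]$ gives $A^\top=C-B$. (This is the calculation in equation (21) of Maei and Sutton.)

Let $M=A^\top C^{-1}A$. With the weights held fixed, and $w=v-C^{-1}Au$, the mean directions are

$$\mathbb E_b[d^\theta]=-Au-Bw=-(Mu+Bv),\qquad \mathbb E_b[d^w]=-Au-Cw=-Cv .$$

Both $C$ and $M$ are positive definite. Choose $\mu>0$ so that their eigenvalues are at least $2\mu$. Then

$$\begin{aligned}
\xi^\top\bar H_t\xi&=-\alpha_t\big(u^\top+v^\top C^{-1}A\big)(Mu+Bv)-\eta_tv^\top Cv\\
&\le-2\mu\alpha_t|u|^2+K\alpha_t\big(|u||v|+|v|^2\big)-2\mu\eta_t|v|^2\\
&\le-\mu\alpha_t|u|^2-(2\mu\eta_t-K'\alpha_t)|v|^2,
\end{aligned}$$

where $K'=K+K^2/(4\mu)$. Since $\alpha_t/\eta_t\to0$, we have $2\mu\eta_t-K'\alpha_t\ge\mu\alpha_t$ for all large $t$. □

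## Convergence of GQ(λ)

Maei and Sutton define GQ(λ) with step sizes that are constant or decreasing, so their convergence theorem is case (a) below. Case (b) shows that monotonicity is unnecessary for aperiodic chains.

**Theorem 3.** *Convergence of GQ(λ). Let the step sizes in (1)–(3) be positive, with*

$$\sum_t\alpha_t=\sum_t\eta_t=\infty,\qquad\sum_t(\alpha_t^2+\eta_t^2)<\infty,\qquad\alpha_t/\eta_t\to0 .$$

*Suppose that $e_t$ and $r_t$ have uniformly bounded second moments, and that $A$ and $C$ are non-singular. If (a) the step sizes are non-increasing, or (b) the chain $x_t$ is aperiodic, then $\theta_t\to\theta^*$ and $w_t\to0$ with probability one.*

*Proof.* Apply Theorem 1 to each entry of $\mathbb E_t[G_t^\theta]$ with $\sigma_t=\alpha_t$, and to each entry of $\mathbb E_t[G_t^w]$ with $\sigma_t=\eta_t$. Evaluating the resulting functions at $y_t$ and adding, we obtain adapted matrices $U_t$ with

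$$\mathbb E_t[H_t+U_{t+1}]=\bar H_t+U_t\tag{8}$$

and $|U_t|\le\tau_t(1+|e_t|)$, where $\tau_t$ is deterministic and square-summable.

There are finitely many pairs, so $|e_{t+1}|\le K(1+|e_t|)$ and $\mathbb E_t[r_{t+1}^2]\le K$. For a large enough $K$, the adapted sequence

$$\varepsilon_t=K(\alpha_t+\eta_t+\tau_t+\tau_{t+1})(1+|e_t|)$$

therefore satisfies

$$|U_t|\le\varepsilon_t,\qquad|U_{t+1}|\le\varepsilon_t,\qquad\mathbb E_t|H_t|^2\le\varepsilon_t^2.\tag{9}$$

Moreover, $\sum_t\mathbb E[\varepsilon_t^2]<\infty$, so $\sum_t\varepsilon_t^2<\infty$ almost surely.

Now consider

$$V_t=\xi_t^\top(I+2U_t)\xi_t .$$

By (6),

$$V_{t+1}=\xi_t^\top\big(I+2H_t+2U_{t+1}+R_t\big)\xi_t,$$

$$R_t=H_t^\top H_t+2H_t^\top U_{t+1}+2U_{t+1}H_t+2H_t^\top U_{t+1}H_t .$$

On the event $\varepsilon_t\le1/4$, the bounds (9) give $|\xi_t|^2\le2V_t$, $V_{t+1}\ge0$, and $\mathbb E_t|R_t|\le5\varepsilon_t^2+2\varepsilon_t^3\le6\varepsilon_t^2$. On this event, for $t\ge t_0$, (8) and (7) yield

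$$\begin{aligned}
\mathbb E_t[V_{t+1}]&\le V_t+2\xi_t^\top\bar H_t\xi_t+6\varepsilon_t^2|\xi_t|^2\\
&\le(1+12\varepsilon_t^2)V_t-2\mu\alpha_t\big(|u_t|^2+|v_t|^2\big).
\end{aligned}\tag{10}$$

Fix $m\ge t_0$. For $t\ge m$, let $\chi_t$ be the indicator that $\varepsilon_m,\dots,\varepsilon_t$ are all at most $1/4$. Since $\chi_{t+1}V_{t+1}\le\chi_tV_{t+1}$, inequality (10) lets us apply the Robbins–Siegmund theorem with

$$X_t=\chi_tV_t,\qquad Y_t=12\varepsilon_t^2,\qquad Z_t=2\mu\alpha_t\chi_t\big(|u_t|^2+|v_t|^2\big).$$

Because $\varepsilon_t\to0$, almost every trajectory has $\chi_t\equiv1$ for some $m$. Hence, almost surely, $V_t$ has a finite limit and

$$\sum_t\alpha_t\big(|u_t|^2+|v_t|^2\big)<\infty .$$

As $U_t\to0$, we have $V_t/|\xi_t|^2\to1$, so $|u_t|^2+|v_t|^2=|\xi_t|^2-1$ also converges. Its limit is zero because $\sum_t\alpha_t=\infty$. Thus $\theta_t\to\theta^*$ and $w_t\to0$. □

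The following three remarks concern the scope of the assumptions.

*Conditions (a) and (b) cannot both be dropped.* Take two states visited alternately, with one action, $\phi_t=(-1)^t$, $\beta\equiv1$, $z\equiv0$ and $r\equiv1$. Then $A=C=1$, $\theta^*=0$, and $\theta_{t+1}=\theta_t+\alpha_t((-1)^t-\theta_t)$. Let $\eta_t=(t+1)^{-2/3}$, and let $\alpha_t$ be $(t+1)^{-1}$ for even $t$ and $(t+1)^{-2}$ for odd $t$. All the other assumptions hold. However,

$$|\theta_{t+1}-1|\le(1-\alpha_t)|\theta_t-1|+2(t+1)^{-2},$$

so $\theta_t\to1\neq\theta^*$.

*The two conventions lose no generality.* Without them, condition on the state–action path up to its first entry into a recurrent class, and restart the clock. There are countably many such paths of positive probability, and conditioning on one preserves the moment bounds. The chain is now irreducible, with $(x_0,e_0)$ fixed, so the first convention holds.

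The second convention was used only to show that certain eigenfunctions depend on $x$ alone. If it fails, so that $c\equiv1$, then the trace itself depends on $x$ alone. To see this, write $\phi=\hat\phi+\psi-p\psi$ on the finite irreducible chain, with $\hat\phi$ constant. Then $e_t+(p\psi)(x_t)-t\hat\phi$ is a martingale with increments $\psi(x_{t+1})-(p\psi)(x_t)$. Its mean is constant and $\mathbb E[e_t]$ is bounded, so $\hat\phi=0$. The martingale thus has bounded second moments and converges. Every possible transition occurs infinitely often, so all its increments vanish, and $e_t+(p\psi)(x_t)$ is constant.

Theorem 3 therefore applies after conditioning, with $A$, $h$ and $C$ the conditional long-run means. Whenever these do not depend on the initial path, as the statement of Maei and Sutton presupposes, the limit is their $\theta^*$.

*For small step sizes, no assumption on the trace is needed.* Suppose that the option terminates with probability one from every pair, and that $\sum_t\eta_t^\nu<\infty$ for every $\nu>1$, as when $\eta_t=O((\log t)/t)$. At $\nu=1$, the $k$th power of the matrix with entries $p(x,x')c(x')^\nu$ has row sums bounded by the probabilities that the option survives $k$ steps. Its spectral radius is thus below one, and by continuity this remains true for some $\nu\in(1,2]$. Products of consecutive $c_t$ then decay geometrically in $L^\nu$, and (3) gives $\sup_t\mathbb E|e_t|^\nu<\infty$. Theorem 1 holds, with the same proof, when $\nu$th powers replace squares. We obtain $\sum_t\mathbb E[\varepsilon_t^\nu]<\infty$, so again $\sum_t\varepsilon_t^2<\infty$ almost surely, and the rest of the argument is unchanged.

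## Conclusion

We have proved that GQ(λ), run without projection on a single trajectory, converges with probability one to the TD(λ) fixed-point. A change of coordinates handles the two time scales, a finite-dimensional space of functions handles the trace, and one almost supermartingale gives both boundedness and convergence. The argument depends on the update being affine in the weights and in the trace, and on the number of state–action pairs being finite. It does not cover nonlinear function approximation or choices of λ that depend on the trace.
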